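# Folded Project-connex Width and a Parameterized Dichotomy for Numeric Sum-Max Queries of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueira and Freire proved that semiring aggregate queries of bounded project-connex width are tractable. We strengthen this theorem, and prove a converse, for constant-free queries that nest sums and maxima over products of natural-number annotations.

We introduce *folded width*, which is never larger than project-connex width and can be 1 on queries of unbounded tree-width. A query $\gamma$ of folded width at most $k$ admits constant-delay enumeration after $f(\gamma)\cdot\|D\|^k$ pre-processing. Conversely, take any recursively enumerable class of such queries with bounded arity and no free variables. If its folded width is unbounded, then evaluation, with annotations written in binary, is W[1]-hard under fixed-parameter Turing reductions. Unless FPT = W[1], bounded folded width therefore characterizes fixed-parameter tractability for these classes. Self-joins and any number of alternations are allowed.

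## 1 Introduction

This paper asks which conjunctive queries with nested sum and max aggregates can be evaluated efficiently. We introduce **folded width**, a refinement of the project-connex width of Figueira and Freire [12], and show that it gives the exact answer for numeric queries of bounded arity, in the sense of fixed-parameter tractability.

We work with annotated databases, as in the FAQ and AJAR frameworks [3, 15]. Every fact carries a natural number. A join multiplies these numbers, and a projection combines the numbers of each group by $+$ or by $\max$. We call the resulting queries *sum-max queries*, and *numeric* if they have no free variables.

The main evaluation theorem of [12] computes a numeric query $\gamma$ in time $O(|\gamma|\cdot\|D\|^k)$ from a project-connex decomposition of width $k$. A converse is given there only for counting answers to conjunctive queries. In general the condition is not necessary.

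**An introductory example.** Let $\mathsf{Bought}(\textit{customer},\textit{product})$ be annotated with quantities. The affinity of two customers is the inner product of their purchase vectors. The following query returns the largest product of pairwise affinities among $k$ customers, not necessarily distinct:
$$Q_k=\pi^{\max}_{\emptyset}\,\pi^{+}_{\{x_1,\dots,x_k\}}\Join^{\times}\{\mathsf{Bought}(x_i,y_{ij}),\ \mathsf{Bought}(x_j,y_{ij}) : 1\le i<j\le k\}.$$
Its graph is a subdivided clique, so its project-connex width grows with $k$, and so do its FAQ-width and submodular width. Yet by the Cauchy–Schwarz inequality the maximum is attained with $x_1=\dots=x_k$. Identifying these variables *folds* $Q_k$ into an equivalent query of width 1.

If we exchange $+$ and $\max$, or add atoms $\mathsf{Region}_i(x_i)$, no such identification is possible. Our main theorem then shows that the class is hard.

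**Contributions.** We reorder the aggregates of a query into a forest of alternating *blocks*. A *folding* identifies variables that lie in the same max-block. The folded width $\mathit{fw}(\gamma)$ is the least project-connex width of a folding that is equivalent to $\gamma$.

*A stronger evaluation theorem.* For sum-max queries of any arity, with or without free variables, the exponent in the theorem of [12] can be lowered to $\mathit{fw}(\gamma)$ (Theorem 5.1). The price is a factor that depends only on the query. The algorithm does not need to decide which foldings are equivalent to $\gamma$.

*A matching lower bound.* Our main result is that, for numeric queries of bounded arity, there is no other source of tractability.

> **Main theorem** (Theorem 7.5). Let $\mathcal C$ be a recursively enumerable class of constant-free numeric sum-max queries of bounded arity, with annotations written in binary. If $\mathit{fw}(\mathcal C)$ is bounded, then evaluation of $\mathcal C$ is fixed-parameter tractable. Otherwise it is W[1]-hard under fixed-parameter Turing reductions.

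*Two consequences.* When such a class is self-join free, the criterion becomes syntactic and the tractable case is in polynomial time (Corollary 7.6). Under the Exponential Time Hypothesis, the criterion is the same as bounded project-connex width up to equivalence (Corollary 7.7).

**Organization.** Section 2 discusses related work and Section 3 fixes notation. Section 4 defines folded width and Section 5 proves the upper bound. Section 6 develops the tools that handle self-joins, and Section 7 uses them to prove the dichotomy. Section 8 concludes. One analytic proof is given in the appendix.

## 2 Related Work

*FAQ/AJAR and project-connex width.* Reordering of aggregates is studied in [3, 15], and our block forest is essentially the expression tree of [3]. Chen and Dalmau [6] classify quantified conjunctive formulas according to their graph and quantifier prefix. None of these measures takes repeated relation names into account. From [12] we use only the definitions and Theorem 6.3.

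*Finer widths.* Submodular width and its variants [17, 2, 1] give better exponents than generalized hyperwidth for many individual queries, and we do not try to optimize exponents. These measures ignore relation names. On classes of bounded arity they are bounded only if the tree-width is, so they do not capture the queries $Q_k$.

*Maxima only.* Grohe [13] classified Boolean conjunctive queries of bounded arity by the tree-width of their cores. The work closest to ours is that of Carbonnel, Romero and Živný [5], who extended this to valued constraint satisfaction. After taking logarithms, their setting covers numeric queries whose only aggregate is $\max$. Their valued cores also arise by identifying variables, and they obtain polynomial time on the tractable side. Folding carries their idea over to nested aggregates. There an identification may be justified by a nonlinear inequality, and their linear-programming description of equivalence does not apply.

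*Counting.* Dalmau and Jonsson [9] classified homomorphism counting, which uses only sums. Counting answers to conjunctive queries, which is a sum of maxima, was classified in [11, 7] and refined in [10]. These lower bounds hold already for annotations in $\{0,1\}$. Ours uses large annotations and does not imply them. We know of no earlier classification of queries with self-joins in which a maximum is taken over sums.

*Techniques.* Our reductions start from grid tiling [16], and the last step of Proposition 7.3 adapts Grohe's argument with cores. Tensor powers, Gaussian weights and packing coefficients into digits are standard devices. The new part is their use in Section 6 to control and observe the choices made by nested maxima.

## 3 Preliminaries

Throughout, $f$ denotes a computable function that may change from line to line.

A *database* $D$ has a finite nonempty domain, also written $D$, and an annotation $\nu_D$ that assigns a natural number to every fact over the domain. Only facts with nonzero annotation are listed, and annotations are written in binary. We write $\|D\|$ for the size of the largest relation. Nonnegative rational annotations can be simulated by scaling, and we use them freely. A database is *positive* if all facts over its domain have positive annotation. The *product* $D\times D'$ has the product domain, and a fact is annotated by the product of the annotations of its two components.

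A *sum-max query* is an expression
$$\gamma=\pi^{\oplus_m}_{X_m}\cdots\pi^{\oplus_1}_{X_1}\Join^\times q,\qquad \mathit{vars}(q)=X_0\supsetneq X_1\supsetneq\dots\supsetneq X_m,\qquad \oplus_j\in\{+,\max\},$$
where $q$ is a finite multiset of constant-free atoms. We write $|q|$ for the sum of their arities. Nullary atoms only contribute a constant factor, and we disregard them. Two variables are *adjacent* if they share an atom.

The *weight* of an assignment $h:\mathit{vars}(q)\to D$ is $\prod_{\alpha\in q}\nu_D(h(\alpha))$. The $j$-th projection aggregates the weight over the variables $X_{j-1}\setminus X_j$ with $\oplus_j$. The result $\gamma\langle D\rangle$ is a function of the *free variables* $X_m$, and its *answers* are the assignments with nonzero value. Two queries are *equivalent* if they agree on all databases. Evaluation of a class is a promise problem, parameterized by the query.

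A *nested aggregate* $\mathcal N$ is a sequence of sums and maxima, applied to nonnegative functions. It is monotone, positively homogeneous and subadditive, so
$$|\mathcal Nw-\mathcal Nw'|\le\mathcal N|w-w'|.$$
It is also *multiplicative*. Over a product domain, if $w$ depends only on first components and $w'$ only on second components, then $\mathcal N(ww')$ is the product of the aggregates of $w$ and $w'$ over their own domains.

**Tree decompositions.** The *width* of a tree decomposition of $q$ is the least $k$ such that every bag is covered by $k$ atoms. The decomposition is *project-connex* for $\gamma$ if it has nested connected *witness subtrees*, the $j$-th of which contains exactly the variables $X_j$. The least width of such a decomposition is $\mathit{pghw}(\gamma)$. We write $\mathit{tw}$ for tree-width.

**Theorem 3.1** ([12, Theorem 6.3]). *Given $\gamma$, $D$ and a project-connex decomposition of width $k$, the answers and their values can be enumerated with constant delay after $O(\|D\|^k)$ pre-processing, in data complexity. A numeric query can be evaluated in time $O(|\gamma|\cdot\|D\|^k)$.*

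The model is a RAM with unit-cost arithmetic. Repeated atoms are handled by copying relations.

**Theorem 3.2** ([18]). *There is a computable function $\tau$ such that every graph of tree-width greater than $\tau(k)$ has the $k\times k$ grid as a minor.*

## 4 Folded Width of Sum-Max Queries

**Blocks.** List the bound variables from the outermost aggregate to the innermost, breaking ties in a fixed way. For each connected component $K$ of the bound variables, make its first variable $v$ a root, and build its subtrees recursively from the components of $K\setminus\{v\}$. The bound variables of any atom lie on one branch of this forest. By distributivity, the aggregate over $v$ can be pushed onto the atoms that meet the subtree of $v$. Hence every order that puts ancestors first gives an equivalent query.

Now contract every edge of the forest whose ends have the same operator. The resulting nodes are the *sum-blocks* and *max-blocks*, and they alternate along each branch. For a block $B$:

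- $K_B$ is the union of $B$ and its descendants.
- The *interface* $I_B$ is the set of variables outside $K_B$ that are adjacent to $K_B$.
- Two distinct variables of $B\cup I_B$ are *linked* if they are adjacent or lie in the interface of a common child of $B$. The set of linked pairs with at least one end in $B$ is $E_B$.
- The *torso* $T_B$ is the graph of linked pairs inside $B$.

The set $K_B$ is connected, and the components of $K_B\setminus B$ are the sets $K_C$ for the children $C$ of $B$. This gives two facts.

- **(B1)** For every child $C$ of $B$, we have $I_C\subseteq B\cup I_B$ and $I_C\cap B\ne\emptyset$.
- **(B2)** The torso $T_B$ is connected, and every variable of $I_B$ is linked to a variable of $B$.

The *level* of a block is its depth, plus one if the root of its tree is a max-block. Blocks of the same level have the same operator. The *normal form* $\mathit{nf}(\gamma)$ has one projection for each nonempty level, with smaller levels further out. It is equivalent to $\gamma$.

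A *position* of $B$ is an assignment $p\in D^{I_B}$, and a *move* is an assignment $b\in D^B$. Define
$$F_B(p,b)=\prod_{\alpha}\nu_D\big((p\cup b)(\alpha)\big)\prod_{C\text{ child of }B}V_C\big((p\cup b)|_{I_C}\big),\qquad V_B(p)=\bigoplus_b F_B(p,b).\tag{1}$$
Here $\alpha$ ranges over the atoms inside $B\cup I_B$ that meet $B$, and $\oplus$ is the operator of $B$. The value of a numeric query is the product of $V_B$ over the roots.

Let $\nu^B$ denote the weight restricted to the atoms that meet $K_B$. Let $\mathcal N_B$ be the nested aggregate over assignments $g$ of $K_B\setminus B$. Unfolding (1) gives $F_B(p,b)=\mathcal N_B\,\nu^B(p\cup b\cup g)$. We write $F^D_B$, $V^D_B$ and $\nu^B_D$ when the database matters.

**Foldings.** A *folding* is an equivalence relation $\theta$ on the variables, each of whose non-singleton classes lies within one max-block. The query $\gamma/\theta$ is obtained from $\mathit{nf}(\gamma)$ by replacing each variable with its class, keeping repeated atoms.

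Its value is given by (1) with the maxima restricted to moves that *respect* $\theta$, meaning that they are constant on its classes. Therefore
$$(\gamma/\theta)\langle D\rangle\le\gamma\langle D\rangle\quad\text{pointwise.}\tag{2}$$
The folding is *valid* if $\gamma/\theta$ is equivalent to $\gamma$. The *folded width* of $\gamma$ is
$$\mathit{fw}(\gamma)=\min\{\mathit{pghw}(\gamma/\theta):\theta\text{ is a valid folding}\}.$$

**Lemma 4.1.** *Let $\gamma$ be a sum-max query.*

*(a) In every project-connex decomposition of $\gamma$ or of $\mathit{nf}(\gamma)$, each interface is contained in a bag.*

*(b) $\mathit{fw}(\gamma)\le\mathit{pghw}(\mathit{nf}(\gamma))\le\mathit{pghw}(\gamma)$.*

*(c) If $\gamma$ is numeric and $\theta$ is a folding, then $\mathit{pghw}(\gamma/\theta)\le\max_B\big(|I_B/\theta|+\mathit{tw}(T_B/\theta)+1\big)$.*

*Proof.* (a) Some projection set $X_j$ contains $I_B$ and is disjoint from $K_B$. This is clear for $\mathit{nf}(\gamma)$. For $\gamma$, take the projection that removes the first variable $v$ of $K_B$. The parent of $v$, if there is one, has the other operator, so all proper ancestors of $v$ are removed further out.

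The bags that meet $K_B$ form a subtree disjoint from the witness subtree of $X_j$. Every variable of $I_B$ occurs in both subtrees, and hence along the whole path between them.

(b) Suppose that for each block $B$ we have a *piece*: a tree decomposition on $B\cup I_B$ with bags containing $I_B$, each child's interface, and each atom used in (1). Suppose we also have a piece on the free variables, with bags containing each root's interface and each atom with only free variables.

Attach the piece of each block $B$ to that of its parent, or to the free piece if $B$ is a root, by an edge between two bags containing $I_B$. By (B1), the result is a tree decomposition of $q$. The free piece, together with the pieces up to any given level, is a witness subtree for $\mathit{nf}(\gamma)$.

By (a), we obtain such pieces by restricting the bags of a project-connex decomposition of $\gamma$. This proves the second inequality. The first holds because the trivial folding is valid.

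(c) Apply the same gluing to $\gamma/\theta$. For the piece of $B$, add $I_B/\theta$ to every bag of an optimal tree decomposition of $T_B/\theta$. This is a piece because atoms and interfaces of children meet $B$ in cliques of $T_B$. Finally, a bag with $j$ variables is covered by $j$ atoms. ∎

## 5 Evaluation of Sum-Max Queries

We do not know whether validity of a folding is decidable. The algorithm avoids the question by comparing foldings on the input database.

**Theorem 5.1.** *Given a sum-max query $\gamma$, an integer $k\ge\mathit{fw}(\gamma)$ and a database $D$, the answers and their values can be enumerated with delay $f(\gamma)$ after $f(\gamma)\cdot\|D\|^k$ pre-processing. In particular, evaluation is fixed-parameter tractable for every class of numeric sum-max queries of bounded folded width.*

*Proof.* By exhaustive search, list all foldings $\theta$ with $\mathit{pghw}(\gamma/\theta)\le k$, each with a decomposition. For each of them, compute the sum of the values of all answers of $\gamma/\theta$. An outermost projection $\pi^+_\emptyset$ does not change the width, so Theorem 3.1 applies.

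Choose a folding $\theta$ with the largest sum. Some listed folding is valid, so by (2) this sum equals the corresponding sum for $\gamma$. By (2) again, $(\gamma/\theta)\langle D\rangle=\gamma\langle D\rangle$ pointwise. Now apply Theorem 3.1 to $\gamma/\theta$.

All numbers have bit length at most $f(\gamma)$ times the input size. So the last claim also holds when bit operations are counted. ∎

## 6 Controlling Optimal Moves

Fix a numeric query $\gamma$ with $n$ variables and arity at most $r$. Number its sum-variables $y_1,\dots,y_s$ so that ancestor blocks come first.

A move $b$ of a max-block is *optimal* at $p$ if $F_B(p,b)=V_B(p)$. An assignment $h$ of all variables is *optimal* if $h|_B$ is optimal at $h|_{I_B}$ for every max-block $B$. This puts no condition on the sum-variables. By multiplicativity, a move in a product of positive databases is optimal if and only if each of its components is.

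Self-joins prevent a reduction from giving each variable its own domain. Interpolation, the usual remedy in counting, is obstructed because the maxima react to every change of the database. We proceed in three steps: we separate a max-block from the variables below it, we steer its moves, and we read those moves from the value of the query.

**Separating a block from its descendants.** A *seeding* is a bijection from the sum-variables to the standard basis $\mathbf e_1,\dots,\mathbf e_s$ of $\mathbb Q^s$. We call these basis vectors *seeds*. The *support* of a vector is the set of its nonzero coordinates.

**Lemma 6.1.** *From $\gamma$ one can compute:*

- *a positive database $Z$ with domain contained in $\mathbb Q^s$, and a set $Z_0\subseteq Z$ of "tags";*
- *rationals $0<\rho<1<\lambda$ with $\lambda^{|q|}\rho<1$;*
- *for each seeding, an extension $z:\mathit{vars}(q)\to Z_0$, called its "tagging".*

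*They satisfy the following for every tagging $z$ and max-block $B$, where $p=z|_{I_B}$ and $F^*=F^Z_B(p,z|_B)$.*

*(a) For $x\in B$, the tag $z(x)$ is not a seed, and its support is the union of the supports of $z(u)$ for $u\in I_B$.*

*(b) Every move $b$ has $F^Z_B(p,b)\le\lambda F^*$. If $b\in Z_0^B$ and $b\ne z|_B$, then $F^Z_B(p,b)\le\rho F^*$.*

*(c) For every move $b$, variable $v\in K_B\setminus B$ and tag $t$,*
$$\mathcal N_B\big(\nu^B_Z(p\cup b\cup g)\cdot[g(v)=t]\big)\le\rho F^*.$$

*Proof idea.* With Gaussian annotations on $\mathbb R^s$, the optimal move of a block is a positive linear combination of its interface. A deeper max-variable must therefore react to sum-variables that lie between it and $B$, and it loses by committing to a constant. The database $Z$ is a fine discretization. The full proof is in Appendix A.

**Steering the moves.** Let $A$ be a positive database, whose elements we call *colours*, and let $L$ be a finite nonempty set of *labels*. The *kind* of a pair $(a,t)\in A\times Z_0$ records the colour $a$, the support of $t$, and whether $t$ is a seed. A *state* is a kind together with a label.

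A *rule* is a pair $(P,P')$ of sets of states, where all states of $P$ have one kind and all states of $P'$ have a different kind. Given a list $\mathcal R$ of rules, with repetitions allowed, the *penalty* $\mathrm{pen}(\eta,\eta')$ is the number of rules with one of $\eta,\eta'$ in $P$ and the other in $P'$.

When the variables of a block $B$ have colours, a labelling of $B$ is *uniform* if any two neighbours in $T_B$ with the same colour have the same label.

**Lemma 6.2.** *There are positive integers $c_{uv}$, for $B$ a max-block and $uv\in E_B$, that are computable from $\gamma$ and have the following property. Given $A$, $L$ and $\mathcal R$, one can build a positive database $D$ in time*
$$|L|^{O(r)}\cdot(|\mathcal R|+\log|L|+2)^{f(\gamma,A)}.$$
*Every constant of $D$ has a colour. Some constants are "special" and also have a tag and a label, hence a state. For each colour, tag and label, one special constant is "marked". Moreover:*

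*(a) No optimal move uses a marked constant.*

*(b) Let $h$ be an optimal assignment whose sum-variables take marked constants, with tags forming a seeding. Then all values of $h$ are special, their tags form the tagging of that seeding, and their colours form an optimal assignment in $A$. The labelling of each max-block $B$ is uniform. With everything else fixed, it minimizes $\sum_{uv\in E_B}c_{uv}\,\mathrm{pen}(h(u),h(v))$ among the uniform labellings of $B$.*

*Proof.* For distinct variables $u,v$, let $m_{uv}$ count the pairs of argument places in a common atom that hold $u$ and $v$. For a child $C$ of $B$ and $u\in B\cup I_B$, let $m_{uC}=\sum_{v\in K_C}m_{uv}$. Put
$$c_{uv}=m_{uv}+\sum_C m_{uC}\,m_{vC}.$$
This is positive exactly when $u$ and $v$ are linked. Below, the constants in $O(\cdot)$ are computable from $\gamma$ and $A$.

**Vectors.** Let $\Gamma=1+|\mathcal R|\sum c_{uv}$. We give each state $\eta$ a vector $\varphi(\eta)\in\{-1,0,1\}^\Delta$, with two groups of coordinates.

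- For each rule $(P,P')$, let $Y\supseteq P$ and $Y'\supseteq P'$ be the sets of all states of its two kinds. Use the three coordinates $\mathbf 1_P-\mathbf 1_{P'}$, $\mathbf 1_{Y\setminus P}$ and $\mathbf 1_{Y'\setminus P'}$.
- Encode the labels as nonempty binary strings of equal length. For each kind, bit position and bit value, use $\Gamma$ copies of the indicator of the states of that kind with that bit.

The norm of $\varphi(\eta)$ depends only on the kind of $\eta$. For states of different kinds, $\langle\varphi(\eta),\varphi(\eta')\rangle=-\mathrm{pen}(\eta,\eta')$. For distinct states of the same kind, $\langle\varphi(\eta),\varphi(\eta')\rangle\le|\varphi(\eta)|^2-\Gamma$.

**The database.** Let $\varepsilon=\varepsilon_0/\Delta$, where the rational $\varepsilon_0>0$ is sufficiently small in terms of $\gamma$ and $A$. Let $d\ge1$ be least such that
$$(\lambda^{|q|}\rho)^d\,(2\Delta)^n\le\varepsilon^4.\tag{3}$$
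Put $\beta=2\lambda^d$ and $\Omega=\{1,\dots,\Delta\}\times\{\pm1\}$.

We first build a database $D_1$ with domain $A\times Z^d\times L\times\Omega$. A constant is special, with tag $t$, if its $Z^d$-component is $(t,\dots,t)$ for some $t\in Z_0$. Otherwise it is *generic*. The annotation of a fact is the product of its annotation in $A\times Z^d$, a *bonus* $\beta$ for each special argument, and one factor for each pair of argument places:

| The two arguments | Factor |
|---|---|
| special, with states $\eta,\eta'$ | $1+\varepsilon^2\langle\varphi(\eta),\varphi(\eta')\rangle/\Delta$ |
| one special with state $\eta$, one generic with $\Omega$-component $(i,\xi)$ | $1+\varepsilon\,\xi\,\varphi_i(\eta)$ |
| generic, with equal $\Omega$-components | $1$ |
| generic, with different $\Omega$-components | $\rho^d$ |

Since $d=O(\log 2\Delta)$, we have $|Z|^d=(2\Delta)^{O(1)}$, which gives the time bound.

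**Estimating a move.** Fix a max-block $B$, a tagging $z$, and a position $p$ of special constants with tags $z|_{I_B}$. Call a move *good* if it is special, has tags $z|_B$, and its colours form an optimal move in $A$.

Let $\beta(b)$ be the product of the bonuses in $\nu^B$ that come from variables of $B\cup I_B$. Let $\beta^*$ be its value when all of $b$ is special. Projecting $p$ and $b$ to the relevant components, define
$$U(b)=\frac{F^A_B(p,b)}{V^A_B(p)}\cdot\frac{\beta(b)\,F^{Z^d}_B(p,b)}{\beta^*\,(F^*)^d}.$$
Good moves have $U(b)=1$. All other moves have $U(b)\le1-\delta$, for some $\delta>0$ that depends only on $\gamma$ and $A$. Indeed, by Lemma 6.1(b), a move with a generic entry has $U(b)\le\lambda^d/\beta=1/2$, and a special move with wrong tags has $U(b)\le\rho$. In the remaining case the first fraction is one of finitely many numbers below $1$.

Let $w(g)=\nu^B_{D_1}(p\cup b\cup g)$. Define $w^\circ(g)$ in the same way, but treat all values of $g$ as generic and replace the factor $\rho^d$ in the table by $0$. Then
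$$|w-w^\circ|\le O(1)\,\beta(b)\,\nu^B_{A\times Z^d}\cdot\Big(\rho^d+\beta^{|q|}\sum_{v\in K_B\setminus B}\ \sum_{t\in Z_0}[g(v)\text{ is special with tag }t]\Big).$$
Let $s_B$ be the number of sum-variables in $K_B$ and $n_B$ the number of children of $B$. Put
$$M=V^A_B(p)\,\beta^*(F^*)^d\,|L|^{s_B}\,(2\Delta)^{n_B}.$$
Apply $\mathcal N_B$ to the bound on $|w-w^\circ|$. For the first term use $U(b)\le1$. For the others use Lemma 6.1(c) in each of the $d$ coordinates. By subadditivity, multiplicativity and (3),
$$\mathcal N_B|w-w^\circ|=O\big(M(\lambda^{|q|}\rho)^d(2\Delta)^n\big)=O(M\varepsilon^4).$$

The function $w^\circ$ does not depend on the labels of $g$, and it is a product of a function of the $(A\times Z^d)$-components and a function of the $\Omega$-components. The latter vanishes unless the $\Omega$-component is constant on each connected set $K_C$. The outermost variable of $K_C$ is summed, so aggregating over $K_C$ sums over this common value. Consequently
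$$F^{D_1}_B(p,b)/M=U(b)\,\Psi(b)+O(\varepsilon^4),\tag{4}$$
where $\Psi(b)\le1+O(\varepsilon)$ for every move.

For a special move, write $\varphi(u)$ for the vector of the state taken by $u$. Then $\Psi(b)$ is the product of the pair factors inside $B\cup I_B$ and of the averages
$$\mathop{\mathbb E}_{(i,\xi)\in\Omega}\ \prod_{u\in I_C}\big(1+\varepsilon\,\xi\,\varphi_i(u)\big)^{m_{uC}},$$
one for each child $C$. Odd powers of $\varepsilon$ cancel in these averages. Hence
$$\Psi(b)=1+\frac{\varepsilon^2}{\Delta}\big(S(b)+S_0\big)+O(\varepsilon^4),\qquad S(b)=\sum_{uv\in E_B}c_{uv}\langle\varphi(u),\varphi(v)\rangle.\tag{5}$$
The term $S_0$ collects squared norms and inner products within $I_B$, so it does not depend on the labels of $b$.

Good moves exist and have $\Psi(b)\ge1-O(\varepsilon)$. So for small $\varepsilon_0$, equation (4) shows that every optimal move is good. Further, $S(b)$ is an integer and $\varepsilon^4\le\varepsilon_0^2\cdot\varepsilon^2/\Delta$. So by (5), the labels of an optimal move maximize $S$, given its colours and tags.

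**From inner products to penalties.** By Lemma 6.1(a), two variables of $B$ have the same kind exactly when they have the same colour.

The variables of $I_B$ have other kinds. Its sum-variables carry seeds. Its max-variables have strictly smaller support than those of $B$: by (B1), the support for $B$ includes the seed of a variable in the parent of $B$, and no max-block above that parent has this seed in its support.

Thus, on uniform labellings, $S$ equals a constant minus $\sum c_{uv}\,\mathrm{pen}$, and this sum is less than $\Gamma$. A non-uniform labelling falls at least $\Gamma$ below the same constant. So the maximizers of $S$ are as described in (b). Induction down the block forest proves (b) in $D_1$, whenever the sum-variables take special constants whose tags form a seeding.

**Marks.** Let $D=D_1\times D_2$, where $D_2$ has domain $\{0,1\}$ and a fact with $j$ arguments equal to $0$ has annotation $2^j$. Optimal moves in $D_2$ use only $0$. Constants inherit their colour, tag and label from $D_1$, and we choose the marked constants among those with $D_2$-component $1$. This gives (a) and preserves (b). ∎

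**Reading the moves.** A *strategy* chooses a move for every position of every max-block. Its *runs* are the assignments that obey these choices. There is exactly one run for each assignment of the sum-variables.

Suppose that each atom $\alpha$, counted with multiplicity, is given a set $W_\alpha$ of facts. An assignment $h$ *fits* if there is a permutation $\psi$ of the atoms such that $h(\psi(\alpha))\in W_\alpha$ for all $\alpha$.

**Lemma 6.3.** *Given a positive database $D$ and sets $W_\alpha$, one can compute the set of constants used by the fitting runs of some strategy all of whose runs are optimal. This takes one oracle evaluation of $\gamma$, and time $f(\gamma)$ times a polynomial in the size of $D$.*

*Proof.* Scale $\nu=\nu_D$ to integers. For a strategy $\sigma$ and an annotation $w$, let $P_\sigma(w)$ be the total weight of the runs of $\sigma$. It is computed by (1) with each maximum replaced by the move of $\sigma$. Hence the value of $\gamma$ under $w$ is $\max_\sigma P_\sigma(w)$.

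If a run of $\sigma$ makes a move that is not optimal for $\nu$, then by positivity the loss propagates along that run up to the root. So if $\sigma$ maximizes $P_\sigma(\nu)$, all its runs are optimal.

Let $\alpha_1,\dots,\alpha_m$ be the atoms, and let $w_i$ be the indicator of $W_{\alpha_i}$. Put $\Theta_0=m!\,|D|^n+1$, and let $w_0$ annotate the $j$-th fact with $\Theta_0^{\,j}$. Define
$$w^x=\nu+\sum_{i=0}^m x^{(m+1)^i}w_i.$$
Each $P_\sigma(w^x)$ is a polynomial in $x$ with constant term $P_\sigma(\nu)$. Its coefficients are natural numbers below $\Theta=|D|^n(\max w^1)^m+1$.

After scaling, one oracle call returns $\max_\sigma P_\sigma(w^{1/\Theta})$. Fix a strategy $\sigma$ that attains it. The base-$\Theta$ digits of the result are the coefficients of $P_\sigma(w^x)$. Its integer part is $P_\sigma(\nu)$, so $\sigma$ also maximizes $P_\sigma(\nu)$.

Fix $i\ge1$, and consider the exponent $\sum_{j\in\{0,\dots,m\}\setminus\{i\}}(m+1)^j$. By uniqueness of base-$(m+1)$ expansions, its coefficient collects the terms in which each $w_j$ with $j\ne i$ is used by exactly one atom. This coefficient is $\sum_{\mathfrak f}N_i(\mathfrak f)\,w_0(\mathfrak f)$, summed over all facts $\mathfrak f$. Here $N_i(\mathfrak f)$ counts the pairs of a run $h$ and a permutation $\psi$ such that $h(\psi(\alpha_i))=\mathfrak f$ and $h(\psi(\alpha_j))\in W_{\alpha_j}$ for all other $j\ge 1$.

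Since $N_i(\mathfrak f)<\Theta_0$, these counts can be read off as digits. A fact $\mathfrak f$ is used by a fitting run exactly when $\mathfrak f\in W_{\alpha_i}$ and $N_i(\mathfrak f)>0$ for some $i$. All numbers have bit length within the stated time bound. ∎

## 7 The Dichotomy

We reduce from the W[1]-hard problem of deciding whether a graph $G$ on $N$ vertices has a $k$-clique. We may assume that $k\ge2$ and that $G$ has an edge. Let $\tau=\tau(k)$ be given by Theorem 3.2.

A *tile* in *cell* $(i,j)\in[k]^2$ is a tuple $(i,j,a,b)$, where $a=b\in V(G)$ if $i=j$, and $ab\in E(G)$ otherwise. Two tiles *clash* if they have the same $i$ but different $a$, or the same $j$ but different $b$. By comparing vertices bit by bit, we can write the clash relation as a union of $O(k\log N)$ *clash rectangles* $P\times P'$. A clique $v_1,\dots,v_k$ gives the *clique tiles* $(i,j,v_i,v_j)$, no two of which clash.

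**Lemma 7.1.** *For every graph $H$ with $\mathit{tw}(H)>\tau$, one can compute a map $\mu_H:V(H)\to[k]^2$ with the following property. If each vertex $u$ has a tile in cell $\mu_H(u)$, and the tiles of adjacent vertices do not clash, then the vertices of $G$ that occur in these tiles include a $k$-clique.*

*Proof.* Map each branch set of a $k\times k$ grid minor to its cell, and map the other vertices arbitrarily. The tiles are constant on each branch set. The entry $a$ has one value $a_i$ along row $i$, and the entry $b$ has one value $b_j$ along column $j$. The diagonal cells give $a_i=b_i$, and the other cells give $a_ia_j\in E(G)$. ∎

There are two sources of hardness. In both reductions we will have $|L|\le N^2(\log N+2)^{f}$ and $|\mathcal R|\le f\cdot\log N$, with $f$ independent of $G$. Since $(\log N+2)^{f}\le f'\cdot N$ for some $f'$ computable from $f$, Lemmas 6.2 and 6.3 run in time $f\cdot N^{O(r)}$.

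**Hardness from sums.** The *top* of a tag, or of a state, is the largest index in its support, or $0$ if the support is empty. Let $z_0$ be the tagging of the seeding $y_i\mapsto\mathbf e_i$, and let $\mathrm{top}(v)$ be the top of $z_0(v)$.

The *sum graph* $H_\gamma$ has vertices $1,\dots,s$. Two of them are adjacent if both lie in $\mathrm{top}(\mathit{vars}(\alpha))$ for an atom $\alpha$, or both lie in $\mathrm{top}(I_B)$ for a max-block $B$.

**Proposition 7.2.** *If $\mathit{tw}(H_\gamma)>\tau$, then one can decide whether $G$ has a $k$-clique in time $f(\gamma,k)\cdot N^{O(r)}$, with one oracle evaluation of $\gamma$.*

*Proof.* The sum-variables will propose tiles. Each max-block will pass a tile on and report the clashes that it sees.

**Labels and rules.** Let $A$ be a positive database with one element. A label consists of a tile and, for all $1\le i<j\le s$, a *verdict* $\mathsf v_{ij}$. A verdict is either $\mathsf{ok}$ or a pair $(P,P')$. The permitted pairs are the clash rectangles, $(\emptyset,\text{all tiles})$ and $(\text{all tiles},\emptyset)$.

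Call a state $\eta'$ *earlier* than $\eta$ if $\eta$ is not of seed kind, and $\eta'$ either is of seed kind or has strictly smaller support. This relation is asymmetric and depends only on the kinds. For such a pair, consider two requirements.

1. If $\eta$ and $\eta'$ have the same top, then they have the same tile.
2. Suppose that $\mathsf v_{ij}=(P,P')$ in $\eta$. If $\eta'$ has top $i$, its tile lies in $P$. If $\eta'$ has top $j$, its tile lies in $P'$.

Let $\Lambda=1+s^2\sum c_{uv}$. We penalize the pair by $1$ for each $\mathsf{ok}$ in $\eta$, and by at least $\Lambda$ more if a requirement fails. There are no other penalties. This takes $f\cdot\log N$ rules, because inequality of tiles can be tested bit by bit. Let $D$ be the database given by Lemma 6.2.

*Claim.* Let $h$ be as in Lemma 6.2(b), for any seeding. Let $\mathsf x_i$ be the tile of the sum-variable with tag $\mathbf e_i$. Then every value of $h$ with top $i\ge1$ has tile $\mathsf x_i$. Moreover, a non-root max-block $B$ has $\mathsf v_{ij}=\mathsf{ok}$ if and only if both $i$ and $j$ occur as tops in $h(I_B)$ and $\mathsf x_i,\mathsf x_j$ do not clash.

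We prove this by induction down the forest. By uniformity and (B2), all variables of $B$ have the same label. Every interface variable is linked to $B$ and has an earlier state, as shown in the proof of Lemma 6.2. By Lemma 6.1(a), one of them has the same top as $B$.

By induction, both requirements can be met by copying the tile of that variable and setting all verdicts to $\mathsf{ok}$. The chosen label therefore meets both requirements, with as few $\mathsf{ok}$ verdicts as possible. Requirement 1 forces its tile. Requirement 2 allows $\mathsf v_{ij}\ne\mathsf{ok}$ exactly when $i$ or $j$ is missing, or $\mathsf x_i$ and $\mathsf x_j$ clash. This proves the claim.

**The test.** Let $\mu=\mu_{H_\gamma}$. Let $W_\alpha$ contain the facts $h(\alpha)$ for which $h$ assigns special constants to the variables of $\alpha$ so that:

- the tags agree with $z_0$, and the sum-variables take marked constants;
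- each $v$ with $\mathrm{top}(v)\ge1$ has a tile in cell $\mu(\mathrm{top}(v))$, and no two of these tiles clash;
- each $v$ in a max-block $B$ has $\mathsf v_{ij}=\mathsf{ok}$ for all $1\le i<j$ in $\mathrm{top}(I_B)$.

Lemma 6.3 tells us whether its strategy has a fitting run. We show that this happens exactly when $G$ has a $k$-clique.

Suppose that $G$ has a $k$-clique. Give each $y_i$ a marked constant with tag $\mathbf e_i$ and with the clique tile of cell $\mu(i)$. By the claim, the resulting run has $h(\alpha)\in W_\alpha$ for all $\alpha$.

Conversely, let $h$ be a fitting run. It uses marked constants with all the tags $\mathbf e_1,\dots,\mathbf e_s$. By Lemma 6.2(a), these are the values of the $s$ sum-variables, in some order. So the claim applies, and $\mathsf x_i$ lies in cell $\mu(i)$.

Let $ij$ be an edge of $H_\gamma$. If it comes from an atom $\alpha$, then the fact that $h$ uses in $W_\alpha$ shows that $\mathsf x_i$ and $\mathsf x_j$ do not clash. If it comes from an interface, then $h$ uses a constant with $\mathsf v_{ij}=\mathsf{ok}$ whose tag is nonzero and not a seed. This constant is taken by a variable of a non-root max-block, so again there is no clash. Lemma 7.1 now gives a $k$-clique. ∎

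**Hardness from maxima.** Call a folding $\theta$ *thin* if $\mathit{tw}(T_B/\theta)\le\tau$ for every max-block $B$. Collapsing each max-block to one variable is an example.

**Proposition 7.3.** *Suppose that for each thin folding $\theta$ we are given a positive database $A_\theta$ with $(\gamma/\theta)\langle A_\theta\rangle<\gamma\langle A_\theta\rangle$. Let $A$ be their product. Then one can decide whether $G$ has a $k$-clique in time $f(\gamma,A,k)\cdot N^{O(r)}$, with one oracle evaluation of $\gamma$.*

*Proof.* **A plan for the sum-blocks.** Work first in $A_\theta$. Define $V^\theta_B$ by (1), with the maxima restricted to moves that respect $\theta$. Call a position $p$ of $B$ *strict* if $V^\theta_B(p)<V_B(p)$. The empty position of some root is strict.

At a strict position of a sum-block, some move leads to a strict position of a child. Our *plan* chooses such a move there, and chooses arbitrarily at other positions. At a strict position of a max-block, every optimal move that respects $\theta$ leads to a strict position of a child. The forest is finite, so no optimal assignment that follows the plan respects $\theta$.

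In $A$, follow all these plans componentwise. An optimal assignment $g$ that follows this combined plan respects no thin folding.

**A large core.** Consider graphs whose vertices are coloured by $A$, with colour-preserving homomorphisms. Such a graph is a *core* if all its endomorphisms are automorphisms. Every coloured graph retracts onto a subgraph that is a core.

For $g$ as above, colour the torso of each max-block $B$ by $g$. Contract the edges whose ends have the same colour, and call the resulting simple graph $\widehat T_B$. We claim that for some $B$, the core of $\widehat T_B$ has tree-width greater than $\tau$.

Otherwise, in each max-block, identify the variables that have the same image under the contraction followed by the retraction. Each quotient torso is a subgraph of the corresponding core. So this is a thin folding that $g$ respects, a contradiction.

**Labels and rules.** Homomorphisms partially order the isomorphism types of cores. We can therefore list the cores with at most $n$ vertices as $\mathsf C_1,\dots,\mathsf C_J$, so that a homomorphism $\mathsf C_i\to\mathsf C_j$ implies $i\le j$. Let $\mu_i=\mu_{\mathsf C_i}$ if $\mathit{tw}(\mathsf C_i)>\tau$, and let $\mu_i$ be arbitrary otherwise. A label is a triple $(i,u,\mathsf x)$, where $u$ is a vertex of $\mathsf C_i$ and $\mathsf x$ is a tile in cell $\mu_i(u)$.

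Consider two states that are not of seed kind and have the same support. Suppose they have colours $a\ne a'$ and labels $(i,u,\mathsf x)$ and $(j,u',\mathsf x')$. They are *compatible* if $i=j$, the vertices $u,u'$ are adjacent in $\mathsf C_i$ and have colours $a,a'$, and $\mathsf x,\mathsf x'$ do not clash.

Give such a pair penalty $i$ if it is compatible, and more than $J\sum c_{uv}$ if it is not. All other pairs have penalty $0$. Again $f\cdot\log N$ rules suffice. Let $D$ be the database given by Lemma 6.2.

**The test.** Fix a label $\ell_0$. Let $W_\alpha$ contain the facts $h(\alpha)$ in which each $y_i$ of $\alpha$ takes a marked constant with tag $\mathbf e_i$ and label $\ell_0$. Apply Lemma 6.3.

By Lemma 6.2(a), the sum-variables of a fitting run take values among these $s|A|$ marked constants. So there are at most $(s|A|)^s$ fitting runs, and the number of constants returned is bounded independently of $G$. We collect the vertices in their tiles and search this set for a $k$-clique by brute force. It remains to show that the search succeeds when $G$ has a $k$-clique.

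Consider the run in which each $y_i$ takes the marked constant with tag $\mathbf e_i$, label $\ell_0$, and the colour prescribed by the plan. This run fits. By Lemma 6.2(b), its colours form an optimal assignment that follows the plan. Hence some $\widehat T_B$ has a core $\mathsf C_i$ of tree-width greater than $\tau$.

The uniform labellings of $B$ are exactly the labellings of $\widehat T_B$. Let $c>0$ be the sum of $c_{uv}$ over the edges of $T_B$ whose ends have different colours. The retraction onto $\mathsf C_i$, together with the clique tiles, gives a labelling in which all these edges are compatible. Its total penalty is $ic$.

The labelling chosen by the run has total penalty at most $ic$, so all these edges are compatible in it too. The graph $\widehat T_B$ is connected and has an edge. The chosen labelling therefore uses a single index $j$, which satisfies $j\le i$, and it defines a homomorphism $\widehat T_B\to\mathsf C_j$.

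Restricting this homomorphism to the subgraph $\mathsf C_i$ gives $i\le j$. Thus $i=j$, and the restriction is an automorphism of $\mathsf C_i$. So each vertex $u$ of $\mathsf C_i$ is named in exactly one label on this subgraph, with a tile in cell $\mu_i(u)$, and the tiles of adjacent vertices do not clash. By Lemma 7.1, these tiles contain a $k$-clique. ∎

**Combining the two cases.** When neither source of hardness is present, the folded width is small.

**Lemma 7.4.** *If $\mathit{tw}(H_\gamma)\le\tau$ and $\theta$ is thin, then $\mathit{pghw}(\gamma/\theta)\le(\tau+3)^2$.*

*Proof.* By Lemma 6.1(a) and (B1), all variables of a max-block have the same top. It is $0$ for a root, and otherwise it is the index of a variable in the parent block. So distinct max-blocks on a branch have distinct tops.

Let $B$ be a max-block. The nonzero elements of $\mathrm{top}(I_B)$ form a clique of $H_\gamma$, so $|\mathrm{top}(I_B)|\le\tau+2$. The variables of $I_B$ with a given top comprise at most one sum-variable, and variables from at most one max-block $B'$. The latter all lie in the interface of one child of $B'$, so they form a clique of $T_{B'}$ and fall into at most $\tau+1$ classes of $\theta$. Hence $|I_B/\theta|\le(\tau+2)^2$.

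Let $C$ be a sum-block. Its torso is isomorphic to a subgraph of $H_\gamma$. If $C$ is a root, then $I_C=\emptyset$. If it has a parent $B$, then $I_C\subseteq I_B\cup(I_C\cap B)$, and $I_C\cap B$ is a clique of $T_B$. Hence $|I_C/\theta|\le(\tau+2)^2+\tau+1$.

Lemma 4.1(c) now gives the bound $(\tau+2)^2+2(\tau+1)\le(\tau+3)^2$. ∎

**Theorem 7.5.** *Let $\mathcal C$ be a recursively enumerable class of numeric sum-max queries of bounded arity. If $\mathit{fw}(\mathcal C)$ is bounded, then evaluation of $\mathcal C$ is fixed-parameter tractable. Otherwise it is W[1]-hard under fixed-parameter Turing reductions.*

*Proof.* The first statement follows from Theorem 5.1. For the second, let $(G,k)$ be given. Search in parallel through the queries of $\mathcal C$ and through positive databases, until the hypothesis of Proposition 7.2 or of Proposition 7.3 is met. Then apply that proposition. The search depends only on $k$, so this is a fixed-parameter reduction provided that the search terminates.

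Take $\gamma\in\mathcal C$ with $\mathit{fw}(\gamma)>(\tau+3)^2$. If $\mathit{tw}(H_\gamma)>\tau$, then Proposition 7.2 applies. Otherwise, by Lemma 7.4, no thin folding of $\gamma$ is valid. By (2), each thin folding then has a strictly smaller value than $\gamma$ on some database. By continuity, this remains true after a small positive rational is added to every annotation. So the databases required by Proposition 7.3 exist. ∎

**Corollary 7.6.** *Assume FPT ≠ W[1]. Let $\mathcal C$ be a recursively enumerable class of self-join-free numeric sum-max queries of bounded arity. Then evaluation of $\mathcal C$ is in polynomial time if and only if $\mathit{pghw}(\mathit{nf}(\mathcal C))$ is bounded.*

*Proof.* Take the database whose facts are the atoms of a self-join-free query $\gamma$, each annotated with $1$. Only the identity assignment has nonzero weight. So only the trivial folding is valid, and $\mathit{fw}(\gamma)=\mathit{pghw}(\mathit{nf}(\gamma))$. Hardness follows from Theorem 7.5.

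If this width is bounded, then Lemma 4.1(a) and bounded arity bound the size of the interfaces and the tree-width of the torsos. Optimal decompositions of graphs of bounded tree-width can be found in linear time [4]. We glue them as in Lemma 4.1(c) and apply Theorem 3.1. All numbers have polynomial bit length. ∎

**Corollary 7.7.** *Assume the Exponential Time Hypothesis. Let $\mathcal C$ be any class of numeric sum-max queries of bounded arity. Then $\mathit{fw}(\mathcal C)$ is bounded if and only if, for some $w$, every query of $\mathcal C$ is equivalent to a sum-max query of project-connex width at most $w$.*

*Proof.* One direction holds by definition. For the other, Theorem 3.1 evaluates each fixed $\gamma\in\mathcal C$ in polynomial time, with an exponent that depends only on $w$. Suppose that $\mathit{fw}(\mathcal C)$ is unbounded. Then, as in the proof of Theorem 7.5, for every $k$ one of Propositions 7.2 and 7.3 applies to some query of $\mathcal C$. This solves $k$-clique in time $O(N^c)$ for every fixed $k$, with $c$ independent of $k$, which contradicts the hypothesis [8]. ∎

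## 8 Concluding Remarks

For recursively enumerable classes of numeric sum-max queries of bounded arity, and unless FPT = W[1], project-connex width accounts for all fixed-parameter tractability once aggregates are reordered and max-blocks are folded. Several questions remain open.

With self-joins, our algorithm tries all foldings, so it is only fixed-parameter tractable. We do not know whether bounded folded width also gives polynomial time, as it does without self-joins.

We also leave open whether validity of a folding is decidable. For a connected bipartite graph $H$, with its edges directed from one side to the other, consider $\max_{(x_e)}\sum_{(y_v)}\prod_{e=uv}R(x_e,y_u,y_v)$. Validity of identifying all the $x_e$ amounts to the Hölder-type inequality that characterizes weakly norming graphs [14].

Finally, our lower bound does not cover enumeration with free variables, unbounded arity, or annotations restricted to $\{0,1\}$. In the last setting more queries become equivalent, so the criterion would have to change.

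## References

1. M. Abo Khamis and H. Chen. Jaguar: a primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.
2. M. Abo Khamis, R. R. Curtin, B. Moseley, H. Q. Ngo, X. Nguyen, D. Olteanu and M. Schleich. Functional aggregate queries with additive inequalities. *ACM Trans. Database Syst.*, 2020.
3. M. Abo Khamis, H. Q. Ngo and A. Rudra. FAQ: questions asked frequently. *PODS*, 2016.
4. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 1996.
5. C. Carbonnel, M. Romero and S. Živný. The complexity of general-valued CSPs seen from the other side. *FOCS*, 2018. arXiv:1710.03148.
6. H. Chen and V. Dalmau. Decomposing quantified conjunctive (or disjunctive) formulas. *LICS*, 2012.
7. H. Chen and S. Mengel. A trichotomy in the complexity of counting answers to conjunctive queries. *ICDT*, 2015.
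8. J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.
9. V. Dalmau and P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theor. Comput. Sci.*, 2004.
10. H. Dell, M. Roth and P. Wellnitz. Counting answers to existential questions. *ICALP*, 2019.
11. A. Durand and S. Mengel. Structural tractability of counting of solutions to conjunctive queries. *Theory Comput. Syst.*, 2015.
12. D. Figueira and C. Freire. Project-connex decompositions and tractability of aggregate group-by conjunctive queries. arXiv:2507.14101, 2025.
13. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 2007.
14. H. Hatami. Graph norms and Sidorenko's conjecture. *Israel J. Math.*, 2010.
15. M. Joglekar, R. Puttagunta and C. Ré. AJAR: aggregations and joins over annotated relations. *PODS*, 2016.
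16. D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.
17. D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM*, 2013.
18. N. Robertson and P. D. Seymour. Graph minors V: excluding a planar graph. *J. Comb. Theory B*, 1986.

## A Proof of Lemma 6.1

If $s=0$, no block has children and a one-point database works. Assume $s\ge1$.

Consider the infinite database with domain $\mathbb R^s$ in which the fact $R(t_1,\dots,t_a)$ has annotation
$$\exp\Big(-\sum_i|t_i|^2-\sum_{i<j}|t_i-t_j|^2\Big).$$
Read sums as Lebesgue integrals and maxima as suprema.

**Optimal moves.** Fix a max-block $B$ and a position $p$. Then $\nu^B=e^{-Q}$, where $Q$ is a quadratic function of the variables of $K_B$ whose quadratic part is positive definite. By completing the square, integrating such a function over one variable gives the same result as maximizing over it, up to a positive constant factor. So $B$ has a unique optimal move at $p$, namely the restriction to $B$ of the minimizer $(t_v)_{v\in K_B}$ of $Q$.

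Let $o_v\ge1$ be the number of occurrences of $v$ in $q$. For $u\neq v$, let $m_{uv}$ count the pairs of argument places in a common atom that hold $u$ and $v$. With $t_u=p(u)$ for $u\in I_B$, the minimizer solves
$$\Big(o_v+\sum_{u\ne v}m_{uv}\Big)t_v=\sum_{u\ne v}m_{uv}\,t_u\qquad(v\in K_B).$$
Consider the random walk that, at $v$, stops with probability proportional to $o_v$ and moves to $u$ with probability proportional to $m_{uv}$. Let $\chi_{vu}$ be the probability that, starting from $v$, it leaves $K_B$ and does so at $u$. Then
$$t_v=\sum_{u\in I_B}\chi_{vu}\,p(u).$$
The numbers $\chi_{vu}$ are rational, and $\sum_u\chi_{vu}<1$. They are positive because $K_B$ is connected and every $u\in I_B$ is adjacent to it.

Extend each seeding by these optimal moves, going down the forest. This defines the taggings. Let $Z_0$ be the finite set of all their values. Every tag has nonnegative rational entries with sum at most $1$, and the sum is less than $1$ for max-variables. This proves (a).

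**Strict losses.** Fix a tagging $z$ and a max-block $B$, and let $p=z|_{I_B}$. By uniqueness, every move other than $z|_B$ has value strictly below $V_B(p)$.

Now fix a tag $t$ and a max-variable $v\in K_B\setminus B$. Let $B'$ be the block of $v$, and let $C$ be the parent of $B'$, which is a sum-block below $B$. On the path from $B'$ up to $B$, write $V'$ for the values obtained when $v$ is fixed to $t$. The functions being aggregated are again positive Gaussian functions, so all suprema are attained.

We have $V'_{B'}(p')\le V_{B'}(p')$, with equality only if $\sum_u\chi_{vu}\,p'(u)=t$, where the coefficients are now those of the block $B'$. By (B1), some $u\in I_{B'}$ lies in $C$, and $\chi_{vu}>0$. So at each position of $C$, equality holds only on a null set of moves. Hence $V'_C<V_C$ at every position.

A strict inequality that holds everywhere is preserved by positive factors, integrals and attained suprema. Therefore $V'_B(p)<V_B(p)$.

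There are finitely many choices of $z$, $B$, $v$, $t$ and $b\in Z_0^B\setminus\{z|_B\}$. Choose a rational $\rho\in(0,1)$ strictly above all the ratios $V'_B(p)/V_B(p)$ and $F_B(p,b)/V_B(p)$. Then choose a rational $\lambda>1$ with $\lambda^{|q|}\rho<1$.

**Discretization.** Restrict the database to $Z^{(j)}=\frac1{j!}\mathbb Z^s\cap[-j,j]^s$, which contains $Z_0$ for large $j$. Let $w(g)=\nu^B(p\cup b\cup g)$. Let $w_j$ be the step function obtained by rounding each entry of $g$ to the centre of its grid cube, with value $0$ outside the cubes centred in $Z^{(j)}$. The continuous aggregate of $w_j$ is the discrete aggregate of $w$, multiplied by one cube volume for each sum-variable.

Uniformly in $b$, the function $w$ is Lipschitz and is at most $\exp(-\sum_v|g(v)|^2)$. So $w_j\to w$ uniformly, and both functions are $O(\exp(-\frac12\sum_v|g(v)|^2))$. Taking the geometric mean of these two bounds gives
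$$|w-w_j|\le o(1)\cdot\exp\Big(-\tfrac14\sum_v|g(v)|^2\Big),$$
uniformly in $b$. By subadditivity, the normalized discrete values of $F_B(p,b)$ converge to the continuous ones, uniformly in $b$.

The same argument applies when a max-variable $v$ is fixed to $t$. When a sum-variable is fixed, one sum disappears, so the normalized value is at most a constant times the cube volume, and it tends to $0$.

For large $j$, all the inequalities in (b) and (c) therefore hold strictly. They still hold after the annotations are replaced by sufficiently close positive rationals.

Finally, the taggings are computable by linear algebra, and the required inequalities can be checked for any finite candidate $(Z,\rho,\lambda)$. Exhaustive search therefore finds one. ∎
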